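# A short convergence proof for POD a-posteriori error estimators under mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear-quadratic parabolic control problems with mixed control-state constraints are approximated by a Galerkin scheme based on proper orthogonal decomposition (POD). A short proof is given of the convergence theorem of Gubisch and Volkwein, in corrected form. For a complete POD basis, the suboptimal controls converge and a computable error bound tends to zero, provided the transformation to box constraints is stable. Stability is necessary, and it is derived from their condition on the control and constraint operators. Examples show that two assertions of the original statement are false. The error bound has to be modified. Convergence of the adjoint states holds in the energy norm, but in $W(0,T)$ it needs a further hypothesis, which is satisfied in their heat equation example.

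## 1 Introduction

This paper deals with linear-quadratic control of evolution equations under constraints $u_a\le\varepsilon u+\mathcal Iy\le u_b$, which couple the control $u$ with the state $y$. When such a problem is replaced by a POD Galerkin model of rank $\ell$, one wants a computable bound for the control error which vanishes as $\ell\to\infty$. For pure control constraints this was achieved by Tröltzsch and Volkwein [12], using the perturbation method of [4]; see also [1], and [8] for unconstrained problems. Gubisch and Volkwein [5] treated mixed constraints through the transformation to box constraints from [10]. Their main result is [5, Theorem 4.1], which rests on the estimate in [5, Theorem 3.1]. Its proof takes the operator norm convergence of the Galerkin solution operators from a separate manuscript (compare [9]). It then compares two variational inequalities term by term, and refers to [12, Theorem 4.11] for the convergence of the perturbations.

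We replace these three steps by the following observations.

1) The a-posteriori estimate is valid for the reduced problem as well. Applied there, with the exact solution in the role of the suboptimal one, it proves convergence of the controls.
2) This involves only fixed elements, so strong operator convergence is enough. That follows from the energy estimate and density, without regularity of the snapshots.
3) The perturbation is the smallest correction which moves the gradient into a certain cone. The reduced gradient already lies in that cone, so the perturbation is dominated by the difference of the two gradients.

The tools are classical. Inserting the exact solution into a discrete variational inequality is familiar from [6,7], and the weighted norms in Lemma 2.1 go back to [2]. The contribution is the combination of 1)–3), together with the corrections described next.

Theorem 4.1 of [5] cannot be proved verbatim. (All our comments refer to the preprint of June 2013.) Its error bound (4.6) is false, and we prove a modified one. Its first assertion, convergence of the adjoint states in $W(0,T)$, is also false in the stated generality. We prove it in $L^2(0,T;V)\cap C([0,T];H)$, and in $W(0,T)$ under either of two additional conditions. The other assertions are proved as stated. Our hypotheses are completeness of the basis, as in [5, Remark 4.1], and stability of the transformation, which we derive from condition (2.11) of [5]. Nothing is lost by requiring stability, because the conclusion, asserted for all bounds $u_a\le u_b$, implies it.

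Section 2 sets up the exact and the reduced problems together. Section 3 contains the a-posteriori estimate and Section 4 the convergence results. The counterexamples, on which no proof depends, are in Section 5. Deferred proofs are collected in the Appendix. No result of [5] or [12] is used.

## 2 The optimal control problem

In this section we state the problem and derive optimality conditions for it and for its Galerkin approximations.

### 2.1 Problem formulation

Let $V\hookrightarrow H=H'\hookrightarrow V'$ be real separable Hilbert spaces with dense and compact embeddings. Brackets without an index denote the pairing of $V'$ and $V$. For $T>0$ we abbreviate $L^2(X)=L^2(0,T;X)$ and $H^1(X)=H^1(0,T;X)$, and put

$$W(0,T)=L^2(V)\cap H^1(V'),\qquad E=L^2(V)\cap C([0,T];H).$$

The symmetric bilinear form $a(t;\varphi,\psi)=\langle A(t)\varphi,\psi\rangle$ is measurable in $t$ and satisfies

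$$|a(t;\varphi,\psi)|\le\alpha\|\varphi\|_V\|\psi\|_V,\qquad a(t;\varphi,\varphi)\ge\alpha_1\|\varphi\|_V^2-\alpha_2\|\varphi\|_H^2 \tag{2.1}$$

with $\alpha,\alpha_1>0$ and $\alpha_2\ge0$. We use these standard facts from [3, Chapter XVIII]: $W(0,T)$ embeds continuously into $E$, contains $H^1(V)$ densely and admits integration by parts in time, and $y\mapsto(y_t+Ay,y(0))$ is an isomorphism from $W(0,T)$ onto $L^2(V')\times H$.

Let $U=L^2(\mathbb R^m)$, and let $\mathcal B:U\to L^2(V')$ and $\mathcal I:L^2(V)\to U$ be bounded linear operators. The data are $f\in L^2(V')$, $y_Q\in L^2(H)$, $y_\circ,y_\Omega\in H$, bounds $u_a\le u_b$ in $U$, and numbers $\varepsilon,\sigma>0$ and $\sigma_Q,\sigma_\Omega\ge0$. The problem is

$$\begin{aligned}&\min J(y,u)=\frac{\sigma_Q}2\|y-y_Q\|_{L^2(H)}^2+\frac{\sigma_\Omega}2\|y(T)-y_\Omega\|_H^2+\frac\sigma2\|u\|_U^2\\&\text{s.t.}\quad y_t+Ay=f+\mathcal Bu,\quad y(0)=y_\circ,\quad u_a\le\varepsilon u+\mathcal Iy\le u_b,\end{aligned}\tag{P}$$

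where inequalities hold componentwise and almost everywhere (a.e.).

### 2.2 The reduced problem

Fix a complete orthonormal system $\{\psi_i\}$ of $V$. Let $V^\ell=\operatorname{span}\{\psi_i\mid i\le\ell\}$ and $V^\infty=V$. The index $\ell$ ranges over $\mathbb N\cup\{\infty\}$, and **the superscript is omitted when $\ell=\infty$**.

For $(h,z)\in L^2(V')\times H$ let $y=\mathcal L^\ell(h,z)\in W(0,T)$ be the $V^\ell$-valued solution of

$$\langle y_t+Ay-h,\psi\rangle=0\ \text{ a.e.},\qquad\langle y(0)-z,\psi\rangle_H=0\qquad\forall\psi\in V^\ell. \tag{2.2}$$

For finite $\ell$ this is a linear system of ordinary differential equations. Define $p=\mathcal M^\ell(h,z)$ in the same way, with $-p_t$ and $p(T)$ in place of $y_t$ and $y(0)$. Testing (2.2) with $e^{-2\kappa t}y(t)$, where $\kappa\ge\alpha_2$, and using Young's inequality gives, for $0\le s\le T$,

$$e^{-2\kappa s}\|y(s)\|_H^2+\int_0^se^{-2\kappa t}\big(\alpha_1\|y\|_V^2+2(\kappa-\alpha_2)\|y\|_H^2\big)\,\mathrm dt\le\|z\|_H^2+\frac{|h|_\kappa^2}{\alpha_1}, \tag{2.3}$$

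where $|h|_\kappa=\|e^{-\kappa t}h\|_{L^2(V')}$. Thus the operators $\mathcal L^\ell$ are bounded into $E$ uniformly in $\ell$. By time reversal, so are the $\mathcal M^\ell$.

In the notation of [5] we set $\hat y=\mathcal L(f,y_\circ)$, $\hat p=\mathcal M\big(\sigma_Q(y_Q-\hat y),\sigma_\Omega(y_\Omega-\hat y(T))\big)$ and

$$\begin{aligned}\mathcal S^\ell u&=\mathcal L^\ell(\mathcal Bu,0),&\mathcal A_1^\ell u&=-\mathcal M^\ell\big(\sigma_Q\mathcal S^\ell u,\sigma_\Omega(\mathcal S^\ell u)(T)\big),\\ \mathcal F^\ell&=\varepsilon+\mathcal I\mathcal S^\ell,&\mathcal A_2^\ell\lambda&=-\mathcal M^\ell(\mathcal I^\star\lambda,0).\end{aligned}\tag{2.4}$$

Integration by parts yields

$$\langle\mathcal B^\star\mathcal M^\ell(h,z),u\rangle_U=\int_0^T\langle h,\mathcal S^\ell u\rangle\,\mathrm dt+\langle z,(\mathcal S^\ell u)(T)\rangle_H. \tag{2.5}$$

Consequently $-\mathcal B^\star\mathcal A_1^\ell$ is symmetric and nonnegative, and the adjoint of $\mathcal F^\ell$ is

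$$\mathcal F^{\ell,\star}=\varepsilon-\mathcal B^\star\mathcal A_2^\ell. \tag{2.6}$$

The affine map $G^\ell(u)=\sigma u-\mathcal B^\star(\hat p+\mathcal A_1^\ell u)$ is therefore the gradient of a quadratic functional $\hat J^\ell$, and

$$\langle G^\ell(u)-G^\ell(w),u-w\rangle_U\ge\sigma\|u-w\|_U^2. \tag{2.7}$$

By (2.5), for $\ell=\infty$ we may take $\hat J(u)=J(\hat y+\mathcal Su,u)$.

### 2.3 Transformation and optimality conditions

Put $v_a=u_a-\mathcal I\hat y$, $v_b=u_b-\mathcal I\hat y$ and $V_{\mathsf{ad}}=\{v\in U\mid v_a\le v\le v_b\}$. We consider

$$\min\hat J^\ell(u)\quad\text{s.t.}\quad\mathcal F^\ell u\in V_{\mathsf{ad}}, \tag{P$^\ell$}$$

which is (P) when $\ell=\infty$. The hypothesis of the next lemma is condition (2.11) of [5]. The lemma is proved in the Appendix.

**Lemma 2.1** *Suppose that for each $\delta>0$ there is $C_\delta>0$ with*

$$\|(\mathcal B\mathcal I\varphi)(t)\|_{V'}\le C_\delta\|\varphi(t)\|_H+\delta\|\varphi(t)\|_V\quad\text{a.e., for all }\varphi\in W(0,T). \tag{2.8}$$

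*Then all $\mathcal F^\ell$, $1\le\ell\le\infty$, are invertible, and their inverses $\mathcal F^{\ell,-1}$ are bounded uniformly in $\ell$.*

We write $\mathcal F^{\ell,-\star}$ for the adjoint of $\mathcal F^{\ell,-1}$. For $v\in V_{\mathsf{ad}}$ we introduce the cone

$$K(v)=\{\eta\in U\mid\langle\eta,w-v\rangle_U\ge0\ \ \forall w\in V_{\mathsf{ad}}\}.$$

If $\mathcal F^\ell$ is invertible, then (P$^\ell$) minimizes a strongly convex continuous functional over a nonempty closed convex set. Its unique solution $\bar u^\ell$ is characterized by

$$\bar v^\ell:=\mathcal F^\ell\bar u^\ell\in V_{\mathsf{ad}},\qquad\bar\eta^\ell:=\mathcal F^{\ell,-\star}G^\ell(\bar u^\ell)\in K(\bar v^\ell). \tag{2.9}$$

The associated adjoint state is $\bar q^\ell=\hat p+\mathcal A_1^\ell\bar u^\ell$.

*Remark 2.1* System (2.9) is [5, (2.13)] for $\ell=\infty$ and [5, (4.5)] for finite $\ell$. Put $\lambda=-\bar\eta^\ell$ and $p=\bar q^\ell+\mathcal A_2^\ell\lambda$. By (2.6), the system then reads $\sigma\bar u^\ell=\mathcal B^\star p-\varepsilon\lambda$ together with

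$$\lambda=\max\big(0,\lambda+\gamma(\bar v^\ell-v_b)\big)+\min\big(0,\lambda+\gamma(\bar v^\ell-v_a)\big)$$

for any $\gamma>0$. The choice $\gamma=\sigma/\varepsilon^2$ gives the primal-dual scheme [5, (4.3)]. ◊

## 3 A-posteriori error analysis

Here we carry out the perturbation argument of [4,12,5], but for every $\ell$ rather than for $\ell=\infty$ alone.

### 3.1 Derivation of the estimate

Let $\mathcal F^\ell$ be invertible. Take any $v\in V_{\mathsf{ad}}$ and $\eta\in K(v)$, and put $u=\mathcal F^{\ell,-1}v$. The definition of $K$ gives $\langle\eta-\bar\eta^\ell,v-\bar v^\ell\rangle_U\le0$. By (2.7) and (2.9),

$$\begin{aligned}\sigma\|u-\bar u^\ell\|_U^2&\le\langle G^\ell(u)-\mathcal F^{\ell,\star}\bar\eta^\ell,u-\bar u^\ell\rangle_U\\&=\langle G^\ell(u)-\mathcal F^{\ell,\star}\eta,u-\bar u^\ell\rangle_U+\langle\eta-\bar\eta^\ell,v-\bar v^\ell\rangle_U.\end{aligned}$$

Dropping the last term, we obtain

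$$\sigma\|u-\bar u^\ell\|_U\le\|G^\ell(u)-\mathcal F^{\ell,\star}\eta\|_U. \tag{3.1}$$

### 3.2 The perturbation

In the definition of $K(v)$, choose $w$ equal to $v_a$ or $v_b$ in one component on a measurable set, and equal to $v$ otherwise. This shows that $\eta\in K(v)$ if and only if $\eta_i(t)\in K_i(t)$ a.e. for all $i$, where the interval $K_i(t)$ is given in the table. For $\xi\in U$ we define $\zeta=Z(v,\xi)\in U$ by the last column.

| Position of $v_i(t)$ | $K_i(t)$ | $\zeta_i(t)$ |
|---|---|---|
| $v_{ai}=v_i<v_{bi}$ | $[0,\infty)$ | $-\min(0,\xi_i(t))$ |
| $v_{ai}<v_i=v_{bi}$ | $(-\infty,0]$ | $-\max(0,\xi_i(t))$ |
| $v_{ai}<v_i<v_{bi}$ | $\{0\}$ | $-\xi_i(t)$ |
| $v_{ai}=v_{bi}$ | $\mathbb R$ | $0$ |

This is the perturbation of [5, (3.6)]; the last row settles a case left ambiguous there. In each row, $\xi_i(t)+\zeta_i(t)$ is the point of $K_i(t)$ nearest to $\xi_i(t)$. Hence

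$$\xi+Z(v,\xi)\in K(v),\qquad\|Z(v,\xi)\|_U\le\|\xi-\eta\|_U\quad\forall\eta\in K(v). \tag{3.2}$$

Taking $\ell=\infty$ and $\eta=\xi+\zeta$ in (3.1) proves [5, Theorem 3.1]:

**Theorem 3.1 (A-posteriori error estimate)** *Let $\mathcal F$ be invertible and $\mathcal Fu_p\in V_{\mathsf{ad}}$. With $\xi=\mathcal F^{-\star}G(u_p)$ and $\zeta=Z(\mathcal Fu_p,\xi)$ we have*

$$\|\bar u-u_p\|_U\le\frac1\sigma\|\mathcal F^\star\zeta\|_U.$$

## 4 Galerkin approximation

We now let $\ell\to\infty$ and show that the error and its estimator vanish in the limit.

### 4.1 Proper orthogonal decomposition

In POD the $\psi_i$ are eigenfunctions of the correlation operator $\psi\mapsto\sum_k\int_0^T\langle w_k,\psi\rangle_Vw_k\,\mathrm dt$ of finitely many snapshots $w_k\in L^2(V)$. As in [5, Remark 4.1], they are taken to form a complete orthonormal system of $V$. Assumption 1 of [5] selects as snapshots three nonzero functions $\mathcal Su,\mathcal A_1u,\mathcal A_2\lambda\in H^1(V)$ and their time derivatives. We use only completeness, so the choice of snapshots plays no role.

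### 4.2 Convergence

By Lemma 2.1, the following hypothesis holds with $L=1$ whenever (2.8) does.

**Assumption S (stability)** *There is $L\in\mathbb N$ such that the operators $\mathcal F^\ell$, $L\le\ell\le\infty$, have uniformly bounded inverses.*

The three results below are proved in the Appendix.

**Proposition 4.1** *If $u^\ell\to u$ in $U$, then $\mathcal S^\ell u^\ell\to\mathcal Su$ and $\mathcal A_j^\ell u^\ell\to\mathcal A_ju$ in $E$ for $j=1,2$. Moreover, $\mathcal T^\ell(u^\ell)\to\mathcal T(u)$ in $U$ when $\mathcal T^\ell$ is $G^\ell$, $\mathcal F^\ell$ or $\mathcal F^{\ell,\star}$. Under Assumption S the same is true for $\mathcal F^{\ell,-1}$ and $\mathcal F^{\ell,-\star}$.*

The control $\bar u^\ell$ need not be admissible for (P), so Theorem 3.1 does not apply to it. It does apply to $u_p^\ell=\mathcal F^{-1}\bar v^\ell$. We define

$$\begin{aligned}\xi_p^\ell&=\mathcal F^{-\star}G(u_p^\ell),&\zeta_p^\ell&=Z(\bar v^\ell,\xi_p^\ell),\\ \xi^\ell&=\mathcal F^{-\star}(\sigma\bar u^\ell-\mathcal B^\star\bar q^\ell),&\zeta^\ell&=Z(\bar v^\ell,\xi^\ell).\end{aligned}$$

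The second line is the perturbation in [5, Theorem 4.1]. None of these quantities requires the solution of (P).

**Theorem 4.1** *Suppose that (2.8), or more generally Assumption S, holds. Then, as $\ell\to\infty$:*

1) $\|\bar q-\bar q^\ell\|_E\to0$.
2) $\|\bar v-\bar v^\ell\|_U\to0$.
3) $\|\bar u-\bar u^\ell\|_U\to0$.
4) $\|\zeta^\ell\|_U\to0$ *and* $\|\zeta_p^\ell\|_U\to0$. *For all $\ell\ge L$,*

$$\|\bar u-\bar u^\ell\|_U\le\epsilon_{\mathsf{ape}}^\ell:=\frac1\sigma\|\mathcal F^\star\zeta_p^\ell\|_U+\|u_p^\ell-\bar u^\ell\|_U, \tag{4.1}$$

*and $\epsilon_{\mathsf{ape}}^\ell\to0$.*

It remains to treat the time derivative in part 1). Condition a) below is known from the quasi-optimality theory of parabolic Galerkin methods [11].

**Theorem 4.2** *Let Assumption S and one of the following conditions hold.*

a) *The $H$-orthogonal projections $P^\ell$ onto $V^\ell$ are uniformly bounded in $\mathcal L(V)$.*

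b) *The map $A:[0,T]\to\mathcal L(V,V')$ is Lipschitz continuous, and either $\sigma_\Omega=0$ or $\mathcal BU\subset Y:=L^2(H)+H^1(V')$.*

*Then $\|\bar q-\bar q^\ell\|_{W(0,T)}\to0$.*

*Remark 4.1* 1) The heat equation example in [5, Section 2.6] satisfies (2.8) and b), so both theorems apply to it for every complete basis. For Lipschitz $A$, the inclusion in b) also follows from the hypothesis $\mathcal SU\subset H^1(V)$ of [5, Proposition 4.2], because $\mathcal Bu=(\mathcal Su)_t+A\mathcal Su$.

2) Assumption S is necessary. Suppose that the $\mathcal F^\ell$ are invertible for $L\le\ell\le\infty$, as (2.9) requires, and that part 3) holds for all bounds. Choosing $v_a=v_b=v$ shows that $\mathcal F^{\ell,-1}v$ converges for every $v\in U$. The uniform boundedness principle then gives Assumption S.

3) If $\mathcal B$ has the usual form $\mathcal Bu=\sum_iu_ib_i$ with $b_i\in V'$, then invertibility of $\mathcal F$ alone implies Assumption S, for any $\mathcal I$. To see this, let $\lambda^\ell$ be bounded in $U$. Then $e^\ell=(\mathcal A_2-\mathcal A_2^\ell)\lambda^\ell$ is bounded in $L^2(V)$. For $b\in V^k$ and $\ell\ge k$ we have $\frac{\mathrm d}{\mathrm dt}\langle b,e^\ell\rangle=a(t;e^\ell,b)$, so the functions $\langle b,e^\ell\rangle$ are bounded in $H^1(0,T)$ and relatively compact in $L^2(0,T)$. By density the compactness extends to all $b\in V'$. Thus $\mathcal B^\star e^\ell=(\mathcal F^\ell-\mathcal F)^\star\lambda^\ell$ is relatively compact, and it tends weakly to zero by Proposition 4.1. Hence $\|\mathcal F^\ell-\mathcal F\|\to0$, and a Neumann series gives the claim. ◊

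## 5 Examples

The following examples explain the differences between our statements and [5, Theorem 4.1]. In all of them

$$T=\varepsilon=\sigma=\sigma_\Omega=1,\quad\sigma_Q=0,\quad m=2,\quad u_a=(-1,1),\quad u_b=(1,2),$$

and $f,y_\circ,y_Q,y_\Omega$ vanish. Each satisfies Assumption 1 of [5] as well as $\mathcal SU\subset H^1(V)$. The snapshots are always multiples of $\psi_1$, so every orthonormal completion of $\psi_1$ is an eigenbasis of the correlation operator.

**Example 5.1 (The bound $\|\bar u-\bar u^\ell\|_U\le\|\mathcal F^\star\zeta^\ell\|_U/\sigma$ of [5, (4.6)] fails)** Let $V=H=\mathbb R^2$ and $a=0$, and let $\mathcal B$ and $\mathcal I$ be the identity. Then (2.8) holds. For $u=\lambda=(1,0)$ the functions $\mathcal Su,\mathcal A_1u,\mathcal A_2\lambda$ are $t\psi_1$, $-\psi_1$ and $(t-1)\psi_1$, with $\psi_1=(1,0)$.

For $\ell=1$ we find $\bar u^1=\bar v^1=(0,1)$ and $\bar q^1=0$. Since $(\mathcal F^\star\xi)(t)=\xi(t)+\int_t^1\xi\,\mathrm ds$, we get $\xi^1=(0,e^{t-1})$ and $\zeta^1=0$. However, $\bar u\ne\bar u^1$, because $(0,e^{-t})$ is admissible for (P) and has smaller cost. Using the full adjoint state $\mathcal A_1\bar u^1$ instead of $\bar q^1$ only doubles $\xi^1$, so this does not repair the bound.

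More generally, $\zeta^\ell=0$ whenever no constraint is active at $\bar v^\ell$, whatever the error may be.

**Example 5.2 (Convergence in $W(0,T)$ can fail)** Let $g_1,g_2,e_n,f_n$ ($n\ge1$) be an orthonormal basis of $H$ which is orthogonal in $V$, with $\|g_i\|_V=1$, $\|e_n\|_V=n$ and $\|f_n\|_V=n^3$. Then $b(t)=\sum_nn^2\sin(n^6t)f_n$ belongs to $C([0,1];V')$, and

$$a(t;\varphi,\psi)=\langle\varphi,\psi\rangle_V-\langle\varphi,\psi\rangle_H+\langle b(t),\varphi\rangle\langle g_2,\psi\rangle_H+\langle b(t),\psi\rangle\langle g_2,\varphi\rangle_H$$

satisfies (2.1). Define $\mathcal Bu=y_t+Ay$ with $y(t)=\sum_{i=1}^2g_i\int_0^tu_i\,\mathrm ds$, and $\mathcal I\varphi=(\langle\varphi,g_1\rangle_H,0)$. As $Ag_1=0$, we have $\mathcal B\mathcal I\varphi=\langle\varphi,g_1\rangle_Hg_1$, so (2.8) holds. The snapshots are those of Example 5.1, with $\psi_1=g_1$. Let $\psi_2=g_2$, and let $\psi_{2n+1},\psi_{2n+2}$ be a $V$-orthonormal basis of $\operatorname{span}\{e_n,f_n\}$ with $\psi_{2n+1}$ parallel to $e_n+f_n$.

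For $\ell\ge2$ we have $\mathcal S^\ell=\mathcal S$, $\bar u^\ell=(0,1)$ and $\bar q^\ell=\mathcal M^\ell(0,-g_2)$. Take $\ell=2n+1$ and put $c=\langle\bar q^\ell,g_2\rangle_H$ and $d=\langle\bar q^\ell,e_n\rangle_H$. Testing with $e_n+f_n$ gives

$$-2d'+(n^6+n^2-2)\,d=-n^2\sin(n^6t)\,c,\qquad d(1)=0.$$

By Theorem 4.1, part 1), there is $\tau\in(0,1)$ such that $c\le-1/2$ on $[1-\tau,1]$ for all large $n$. Multiply the equation by $\sin(n^6t)$ and integrate over this interval. For large $n$ the right-hand side is at least $n^2\tau/8$. After an integration by parts in its second term, the left-hand side is at most $6\|d'\|_{L^2(0,1)}$. Hence

$$\|\bar q_t^\ell\|_{L^2(V')}\ge\frac{\|d'\|_{L^2(0,1)}}{\|e_n\|_V}\ge\frac{n\tau}{48}\to\infty.$$

**Example 5.3 (Invertibility of $\mathcal F$ does not imply Assumption S)** Let the $\psi_n$ be orthogonal in $H$ as well, with $\|\psi_n\|_H=1/n$, and let $a=\langle\cdot,\cdot\rangle_V$. Choose an orthonormal basis $\{w_n\}$ of $U$ and a permutation $\pi$ of $\mathbb N$ which fixes $1$ and has no other finite cycle. Define

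$$\mathcal Bw_n=\psi_n+tA\psi_n,\qquad\mathcal I\varphi=-3\sum_n\langle\varphi,t\psi_n\rangle_{L^2(V)}(w_n+w_{\pi(n)}),$$

and generate the snapshots with $u=\lambda=w_1$. Then $\mathcal Sw_n=t\psi_n$ and $\mathcal Fw_n=-w_{\pi(n)}$, so $\mathcal F$ is invertible. On the other hand, $\mathcal F^\ell w_n$ equals $-w_{\pi(n)}$ for $n\le\ell$ and $w_n$ for $n>\ell$. For every $\ell\ge2$ there is an $n$ with $n\le\ell<\pi(n)$, and then $\mathcal F^\ell(w_n+w_{\pi(n)})=0$. In particular, the norm convergence asserted in [5, Proposition 4.2] fails for general $\mathcal B$.

## Appendix

### Proof of Lemma 2.1

Put $\mathcal K^\ell h=\mathcal B\mathcal I\mathcal L^\ell(h,0)$. By (2.8) and (2.3), for $\kappa>\alpha_2$,

$$|\mathcal K^\ell h|_\kappa\le\Big(\frac\delta{\alpha_1}+\frac{C_\delta}{\sqrt{2\alpha_1(\kappa-\alpha_2)}}\Big)|h|_\kappa.$$

Choose first $\delta$ and then $\kappa$ so that the factor is at most $\varepsilon/2$. Since $(\mathcal I\mathcal S^\ell)^{n+1}u=\mathcal I\mathcal L^\ell\big((\mathcal K^\ell)^n\mathcal Bu,0\big)$, we obtain $\|(\mathcal I\mathcal S^\ell)^n\|\le C(\varepsilon/2)^n$ with $C$ independent of $n$ and $\ell$. Therefore the Neumann series $\varepsilon^{-1}\sum_{n\ge0}(-\mathcal I\mathcal S^\ell/\varepsilon)^n$ converges, inverts $\mathcal F^\ell$, and has norm at most $2C/\varepsilon$. ∎

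### Proof of Proposition 4.1

The union of the spaces $H^1(V^k)$, $k\in\mathbb N$, is dense in $H^1(V)$ and hence in $W(0,T)$. So the data $(h,z)=(w_t+Aw,w(0))$, with $w$ in this union, are dense in $L^2(V')\times H$. For such data $\mathcal L^\ell(h,z)=w=\mathcal L(h,z)$ as soon as $\ell\ge k$. The uniform bound (2.3) now gives $\mathcal L^\ell x^\ell\to\mathcal Lx$ in $E$ whenever $x^\ell\to x$ in $L^2(V')\times H$. Time reversal gives the same for $\mathcal M^\ell$.

By (2.4) and (2.6), this property passes to $\mathcal S^\ell$, $\mathcal A_j^\ell$, $G^\ell$, $\mathcal F^\ell$ and $\mathcal F^{\ell,\star}$. Under Assumption S it passes to the inverses, because

$$\mathcal F^{\ell,-1}u^\ell-\mathcal F^{-1}u=\mathcal F^{\ell,-1}\big(u^\ell-\mathcal F^\ell\mathcal F^{-1}u\big)\to0,$$

and likewise for the adjoints. ∎

### Proof of Theorem 4.1

All limits below follow from Proposition 4.1. Put $w^\ell=\mathcal F^{\ell,-1}\bar v$, so that $w^\ell\to\bar u$. Apply (3.1) to problem (P$^\ell$) with the exact pair $(v,\eta)=(\bar v,\bar\eta)$:

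$$\sigma\|w^\ell-\bar u^\ell\|_U\le\|G^\ell(w^\ell)-\mathcal F^{\ell,\star}\bar\eta\|_U\longrightarrow\|G(\bar u)-\mathcal F^\star\bar\eta\|_U=0.$$

Thus $\bar u^\ell\to\bar u$, which is part 3). Applying $\mathcal A_1^\ell$ and $\mathcal F^\ell$ gives parts 1) and 2).

It follows that $u_p^\ell\to\bar u$, and that $\bar\eta^\ell$, $\xi^\ell$ and $\xi_p^\ell$ all tend to $\mathcal F^{-\star}G(\bar u)$. Since $\bar\eta^\ell\in K(\bar v^\ell)$, (3.2) yields

$$\|\zeta^\ell\|_U\le\|\xi^\ell-\bar\eta^\ell\|_U\to0,\qquad\|\zeta_p^\ell\|_U\le\|\xi_p^\ell-\bar\eta^\ell\|_U\to0.$$

Hence $\epsilon_{\mathsf{ape}}^\ell\to0$. Finally, (4.1) is Theorem 3.1 for $u_p^\ell$ combined with the triangle inequality. ∎

### Proof of Theorem 4.2

Let $y^\ell=\mathcal S^\ell\bar u^\ell$, $p^\ell=\mathcal A_1^\ell\bar u^\ell=\bar q^\ell-\hat p$ and $r^\ell=Ap^\ell+\sigma_Qy^\ell$. By Theorem 4.1 and Proposition 4.1, $r^\ell\to r=p_t$ in $L^2(V')$. We have to show that $p_t^\ell\to r$ in this space. For any bounded projection $Q^\ell$ of $V$ onto $V^\ell$, the Galerkin equation gives

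$$\langle p_t^\ell,\varphi\rangle=\langle r^\ell,Q^\ell\varphi\rangle+\langle p_t^\ell,\varphi-Q^\ell\varphi\rangle_H\qquad\forall\varphi\in V. \tag{A.1}$$

In case a) take $Q^\ell=P^\ell$, and in case b) take the $V$-orthogonal projection. In both cases the dual operators $Q^{\ell,\star}$ are uniformly bounded and tend strongly to the identity of $V'$. In case a) this holds because they agree with $P^\ell$ on the dense subspace $H$; in case b) it follows from the Riesz isomorphism. By dominated convergence, $Q^{\ell,\star}r^\ell\to r$ in $L^2(V')$. In case a) the last term of (A.1) vanishes, and we are done.

In case b), compactness of the embedding gives $\|1-Q^\ell\|_{\mathcal L(V,H)}\to0$. It therefore suffices to bound $p_t^\ell$ in $L^2(H)$, for which we use the classical test with the time derivative. Let $\ell<\infty$, $z\in V^\ell$ and $y=\mathcal L^\ell(h,z)$, where $h=h_1+h_2$ with $h_1\in L^2(H)$ and $h_2\in H^1(V')$. Testing (2.2) with $y_t$ gives

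$$\|y_t\|_{L^2(H)}^2+\Big[\tfrac12a(t;y,y)-\langle h_2,y\rangle\Big]_0^T=\int_0^T\Big(\tfrac12a_t(t;y,y)+\langle h_1,y_t\rangle_H-\langle h_{2,t},y\rangle\Big)\mathrm dt.$$

Here $|a_t(t;y,y)|\le C\|y\|_V^2$ by Lipschitz continuity. With (2.1), (2.3) and Young's inequality we obtain

$$\|y_t\|_{L^2(H)}+\|y(T)\|_V\le C\big(\|z\|_V+\|h\|_Y\big), \tag{A.2}$$

where $C$ is independent of $\ell$ and $Y$ carries the usual norm of a sum of Banach spaces.

If $\mathcal BU\subset Y$, then $\mathcal B:U\to Y$ is bounded by the closed graph theorem, and (A.2) bounds $y^\ell(T)$ in $V$. Under either alternative of b), the sequence $\sigma_\Omega y^\ell(T)$ is thus bounded in $V$. Moreover, $\sigma_Qy^\ell$ is bounded in $L^2(H)$. Applying (A.2) with time reversed to $p^\ell=-\mathcal M^\ell(\sigma_Qy^\ell,\sigma_\Omega y^\ell(T))$ gives the required bound. ∎
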